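# Dictionary learning – double atoms point to the missing ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Iterative Thresholding and K residual Means algorithm (ITKrM) fails, it typically returns one generating atom twice and two other generating atoms as a single 1:1 combination. The two copies are close but not equal, and we ask what their difference is. For incoherent, possibly overcomplete dictionaries and signals of fixed sparsity and signal-to-noise ratio, we prove that ITKrM never leaves this configuration. However, if the dynamic range of the coefficients exceeds $\sqrt2$, the difference of the copies turns, from most initial directions, towards the missing 1:1 complement. The failed run then determines the whole generating dictionary up to a vanishing error. We also show that the copies are held together by noise or redundancy. For an orthonormal basis of $K$ atoms there is an explicit, sharp noise threshold of order $1/K$, below which one copy can escape towards the missing direction.

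## 1. Introduction

In dictionary learning one observes signals $y_n\approx\Phi x_n$ in $\mathbb R^d$, with sparse coefficients $x_n$, and tries to recover the $K$ unit norm atoms of $\Phi=(\phi_1,\dots,\phi_K)$. The algorithms used in practice alternate between sparse approximation and a dictionary update. For ITKrM, local convergence was proved by Schnass [11] and contraction on a much larger region by Pali and Schnass [6]. Ruetz and Schnass [10] obtained convergence on comparable regions for the Method of Optimal Directions and for Online Dictionary Learning. All these results require that no two estimated atoms point to the same generating atom.

The experiments in [6] show what happens otherwise. In the simplest case ITKrM ends up near
$$\Theta=(\phi_1,\phi_1,m,\phi_4,\dots,\phi_K),\qquad m=\frac{\phi_2+\phi_3}{\|\phi_2+\phi_3\|}.$$
To separate $\phi_2$ and $\phi_3$ one needs the *1:1 complement*
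$$w=\frac{\phi_2-\phi_3}{\|\phi_2-\phi_3\|}.$$
The remedy in [6] is to merge the two copies of $\phi_1$ and to learn $w$ by a separate clustering of the residuals, which are analysed further in [5]. Stability of $\Theta$ is supported there by experiments and, in the first version of [6], by a proof sketch. We know of no complete proof.

Configurations of the same shape are the spurious optima of Gaussian mixture likelihoods [2] and of K-means [8]. It is also classical that a duplicated centre or neuron splits along an extremal direction of a matrix built from its own data [9, 1, 3]. In well separated K-means, though, the data of a duplicated centre say nothing about a defect elsewhere. Sparse signals contain several atoms at once, so the two copies of $\phi_1$, which we call *twins*, do occasionally see $\phi_2$ and $\phi_3$. This leads to our question: *what is the difference of the twins, the vector that merging throws away?*

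**Contribution:** We derive the effective dynamics of the twins under unmodified ITKrM and draw three conclusions.

1. With enough noise, a neighbourhood of $\Theta$ is a trap.
2. Inside the trap, the normalised difference of the twins approaches $\pm w$. So the missing atoms can be read off the failed run without looking at the data again.
3. Stability is not automatic. For orthonormal bases we find the exact noise level below which it fails, while redundancy can keep the twins together without any noise.

**Organisation:** Section 2 fixes the notation and the signal model. Section 3 explains the mechanism and states the results, and Section 4 discusses their limits. The theorems are proved in Appendix A from a one-step formula, which is derived in Appendix B.

## 2. Notations and Sparse Signal Model

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$ for the coherence. The orthogonal projection onto the span of some vectors is $P(\cdot)$, and $Q(\cdot)=\mathbb I-P(\cdot)$. For the current estimate $\Psi$ we abbreviate $P_J=P(\Psi_J)$ and $Q_J=Q(\Psi_J)$. We let $G$ denote a standard normal variable, $g$ its density, and $g_0=g(0)=1/\sqrt{2\pi}$.

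### 2.1 Sparse signal model

Fix a sparsity level $S\geq2$ and a unit norm sequence
$$c_1>\dots>c_S>0,\qquad c_i\ne\sqrt2\,c_S\ \text{ for all } i.$$
The vector $x\in\mathbb R^K$ is obtained by placing $c_1,\dots,c_S$ at distinct, uniformly random positions, with independent uniform signs. Its support is $I$. The signal is
$$y=\Phi x+r,\qquad r\sim\mathcal N(0,\rho^2\mathbb I_d)\text{ independent of }x.$$
This is the model of [6] with one generic coefficient sequence and Gaussian noise, and without the final rescaling of $y$.

We consider sequences of problems with $K\to\infty$ such that, for a constant $M$,
$$d\le K,\qquad\|\Phi\|^2\le M,\qquad\mu\to0,\qquad0\le\rho\le M/\sqrt K .$$
In particular $K\le Md$, and a fixed signal-to-noise ratio corresponds to $\rho\asymp K^{-1/2}$. All statements are for sufficiently large $K$. Constants, including those in $O$, $\lesssim$ and $\asymp$, depend only on $c$, $M$ and the constants named in the statement. We set
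$$H=\{i:c_i>\sqrt2c_S\},\qquad\Lambda=\frac1{\sqrt2}\sum_{i\in H}c_i,\qquad A=\sum_{i<S}c_i .$$

### 2.2 The algorithm

Given $\Psi$ and a fresh batch $y_1,\dots,y_N$, let $J_n$ index the $S$ largest values $|\langle\psi_k,y_n\rangle|$, with ties broken uniformly at random. One iteration of ITKrM computes
$$\bar\psi_k=\frac1N\sum_{n:\,k\in J_n}\operatorname{sign}\langle\psi_k,y_n\rangle\,\big[Q_{J_n}+P(\psi_k)\big]y_n,\qquad\psi_k'=\frac{\bar\psi_k}{\|\bar\psi_k\|}.$$
We call the iteration *$\zeta$-accurate* if $\|\bar\psi_k-\mathbb E\bar\psi_k\|\le\zeta/K$ for all $k$. Our theorems hold for every run of $\zeta$-accurate iterations, however long. Near $\Theta$, an iteration fails to be $\zeta$-accurate with probability at most $2K\exp(-\kappa N\zeta^2/K)$, for a constant $\kappa>0$ (Lemma B.4).

## 3. Behaviour of ITKrM at a double atom

We index the estimated atoms by $+,-,3,\dots,K$. Thus $\theta_\pm=\phi_1$, $\theta_3=m$ and $\theta_k=\phi_k$ for $k\ge4$. We set
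$$\Delta(\Psi)=\max_k\|\psi_k-\theta_k\|,\qquad u=\frac{\psi_+-\psi_-}{\|\psi_+-\psi_-\|}.$$

### 3.1 Contested signals

If a signal contains $\phi_1$, thresholding usually selects both twins and drops the weakest atom. The twins then receive the same residual, which is orthogonal to the plane they span. Such signals pull this plane onto $\phi_1$, but cannot move the twins within it.

The exception occurs when $\phi_1$ is itself the weakest atom. Then only the better correlated twin is selected, and we call the signal *contested*. If a contested signal contains $\phi_2$ or $\phi_3$, its residual contains a multiple of $w$. This tends to go to the twin that already leans that way, and makes it lean further. Since $m$ sees a coefficient $c_i$ only as $c_i/\sqrt2$, such signals exist exactly when $H\neq\emptyset$.

Informally, if $\psi_\pm\approx\phi_1+a_\pm v$ for a unit vector $v$, one iteration gives
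$$\psi_\pm'\approx\phi_1+\frac{(Aa_\pm\pm F)\,v\pm\beta\,w}{A+c_Sp_\pm}.\tag{1}$$
Here $p_\pm$ is each twin's share of the contested signals, $F\lesssim\rho$ is a repulsion caused by the noise, and $\beta=O(1/K)$ is the pull of the missing direction. The term $\beta w$ is the only one that changes the direction of the twins. Also, a twin is drawn back to $\phi_1$ only to the extent that it wins contested signals.

### 3.2 The trap

Noise randomises the contest and so gives each twin a share. The amount needed is governed by
$$\tau_*=\frac{2\sqrt\pi}{\pi-2}\sum_{i\in H}c_i .$$

**Theorem 3.1.** *Assume either that $K\rho\to\infty$, or that $\Phi$ is an orthonormal basis and $K\rho\ge\tau$ for a constant $\tau>\tau_*$. Let $\zeta=o(\rho)$. There are constants $\kappa,C>0$ such that, if the initial dictionary satisfies $\Delta(\Psi)\le\kappa\rho$, then all iterates satisfy $\Delta(\Psi)\le C\rho$.*

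Such a run never recovers $\phi_2$ or $\phi_3$.

### 3.3 Reading off the missing atoms

We now look inside the trap at a fixed signal-to-noise ratio.

**Theorem 3.2.** *Let $c_1>\sqrt2c_S$ and $\zeta=o(1/K)$. Assume, for a constant $L$, that $\rho\geq1/(L\sqrt K)$ and $|\langle\phi_1,\phi_j\rangle|\le L/\sqrt K$ for $j=2,3$. Set*
$$\delta=\mu+\sqrt{\log K/K}+K\zeta .$$
*There are constants $\kappa,C>0$ such that every run started with distinct twins and $\Delta(\Psi)\le\kappa\rho$ has the following properties.*

*a) From the first iteration on, $\|\psi_+-\psi_-\|\asymp\rho$.*

*b) Suppose that at some iteration $n_0\ge C\log K$,*
$$|\langle u,w\rangle|\ge\frac1{L\sqrt K},\qquad|\langle u,m\rangle|\le\frac L{\sqrt K}+\frac{|\langle u,w\rangle|}4.\tag{2}$$
*Label the twins so that $\langle u,w\rangle>0$. Then at all iterations $n\ge n_0+C\sqrt K\log K$,*
$$\|u-w\|\le C\delta .$$

*One may take $n_0=0$ if the run starts from $\Theta$ with the twins replaced by the normalised vectors $\phi_1\pm hv$, where $v\perp\phi_1$ is a unit vector and $0<h\le\kappa\rho$.*

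Condition (2) requires no prior knowledge of $w$. A uniformly random unit vector orthogonal to $\phi_1$ satisfies it with probability $1-O(1/L)$, since its coordinates have variance $1/(d-1)$ and density $O(\sqrt d)$. So the correlation of $u$ with $w$ grows from chance level to $1-o(1)$. The condition on $\langle\phi_1,\phi_j\rangle$ holds for all but $2MK/L^2$ choices of the doubled atom, and for all choices if $\mu\le L/\sqrt K$.

**Corollary 3.3.** *In the setting of Theorem 3.2 b), take the unnormalised atoms $\bar\psi_k$ of any iteration $n\geq n_0+C\sqrt K\log K$. The twins are the most coherent pair, and the 1:1 atom $\psi_3$ is the atom with the largest $\|\bar\psi_k\|$. Replacing $\psi_-$ and $\psi_3$ by the normalised vectors $\psi_3\pm u$ gives a dictionary whose atoms are, after reordering, within $O(\delta)$ of those of $\Phi$.*

### 3.4 Escape

Below the threshold, the twin nearer to $\phi_1$ can take over the contested signals. Nothing then holds the other twin back.

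**Theorem 3.4.** *Let $c_1>\sqrt2c_S$, $\zeta\le K^{-2}$ and $\rho=\tau/K$ for a constant $\tau\ge0$. Start from $\Theta$ with the twins replaced by the normalised vectors $\phi_1+\alpha_\pm w/K$, for arbitrary constants $\alpha_+>-\alpha_-\ge0$.*

*a) Let $\Phi$ be an orthonormal basis and $\tau<\tau_*$. After $n\geq1$ iterations,*
$$\|\psi_+-\phi_1\|\asymp n/K,\qquad\|u-w\|\lesssim(n+\sqrt{\log K})/K,$$
*and all other atoms are within $O(1/K)$ of their places in $\Theta$. This holds until $\|\psi_+-\phi_1\|$ exceeds a constant $s_0>0$ that does not depend on $\alpha_\pm$.*

*b) Suppose instead that at least $K/M$ atoms satisfy $|\langle\phi_k,w\rangle|\ge1/(M\sqrt K)$. Then, for every $\tau\ge0$, all iterates satisfy $\Delta(\Psi)\lesssim1/K$ and $\|u-w\|\lesssim\mu+\sqrt{\log K}/K$.*

Theorems 3.1 and 3.4 a) show that $\tau_*/K$ is a sharp threshold for orthonormal bases. Above it, every perturbation of $\Theta$ of size $\kappa/K$ stays of size $O(\rho)$. Below it, perturbations of size $\alpha/K$, with $\alpha$ as small as we like, can grow to constant size in $O(K)$ iterations.

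In part b), the other atoms of the signal play the role of the noise. The hypothesis holds, for a suitable $M$, for unit norm tight frames with $\mu\lesssim K^{-1/2}$ and $K/d$ bounded away from $1$. Indeed, $\sum_k\langle\phi_k,w\rangle^2=K/d$, the terms $k=2,3$ contribute $1+o(1)$, and every other term is $O(1/K)$.

## 4. Discussion

We have shown that a double atom is not wasted. Through its contested signals it learns the vector that the replacement strategy of [6] obtains by clustering residuals. It does so at a higher price. Our bounds need $N\gg K^3\log K$ signals per iteration for Theorem 3.2, compared with $N\gg K^2\log K$ for the trap at the same noise level. Theorem 3.4 needs $N\gg K^5\log K$. We have not optimised these sizes or run simulations, and we do not claim that Corollary 3.3 competes with replacement on small batches.

The escape result does not conflict with the experiments in [6]. They use noisy signals and redundant dictionaries, and the 2-sparse experiment has dynamic range below $\sqrt2$, where $\tau_*=0$ and the pull $\beta$ vanishes.

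Several questions remain open. Theorem 3.1 gives an invariant neighbourhood, not convergence to a point. Theorem 3.4 follows the escaping twin to a constant distance, not to full recovery. Finally, we treat one defect, fixed $S$ and one coefficient sequence. With several 1:1 atoms, (1) suggests that each difference of twins approaches a signed sum of all the complements.

## Appendix A. Exact Statement of (1) and Proofs of the Theorems

### A.1 One iteration

**Coordinates.** Let $v_\pm=\psi_\pm/\langle\psi_\pm,\phi_1\rangle-\phi_1$, which is orthogonal to $\phi_1$. Write
$$v_\pm=z+a_\pm v,\qquad v=\frac{v_+-v_-}{\|v_+-v_-\|},\qquad z\perp v,\qquad a_\pm=\bar a\pm h .$$
Thus $z$ is the point nearest to the origin on the line through $v_+$ and $v_-$. If the twins coincide, we take $z=v_+$, $a_\pm=0$, $u=0$ and any unit vector $v\perp\phi_1,z$. For $k\ge3$ let $\varepsilon_k=\|\psi_k-\theta_k\|$, and set
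$$s=\max_\pm\|v_\pm\|,\qquad\varepsilon=\max\{\|z\|,\max_k\varepsilon_k\},\qquad\bar\varepsilon=\frac1K\sum_k\varepsilon_k,$$
$$\eta=\mu+\rho\sqrt{\log K}+s+\varepsilon+1/K .$$

Let $\hat\phi=\phi_1+z$. Distinct twins span the same plane as $\hat\phi$ and $v$, and make angles $\arctan(a_\pm/\|\hat\phi\|)$ with $\hat\phi$. By the mean value theorem, the mean of these angles is $\vartheta=(1+O(s^2))\bar a$. Hence
$$u=\cos\vartheta\;v-\sin\vartheta\,\frac{\hat\phi}{\|\hat\phi\|},\qquad b:=-\langle u,\phi_1\rangle=(1+O(s^2))\,\bar a,\qquad Q(\psi_\pm)u=(1+O(s^2))\,Q(\psi_\pm)v.\tag{3}$$

**Types of signals.** Let $\sigma=\operatorname{sign}x_1$. We have
$$y=x_1\phi_1+\xi w+\sum_{k\ge3}\xi_k\theta_k+r,$$
where $\xi=\frac12\|\phi_2-\phi_3\|(x_2-x_3)$, $\xi_3=\frac12\|\phi_2+\phi_3\|(x_2+x_3)$ and $\xi_k=x_k$ for $k\ge4$. Both prefactors equal $1/\sqrt2+O(\mu)$. Let $J_0=\{k\ge3:\xi_k\ne0\}$. We call a signal

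- *plain* if $1\notin I$ and $\{2,3\}\not\subseteq I$;
- *short* if $1\notin I$ and $\{2,3\}\subseteq I$;
- *contested* if $|x_1|=c_S$ and either $x_2=x_3=0$ (event $\mathcal C_0$), or exactly one of $x_2,x_3$ is non-zero and its modulus exceeds $\sqrt2c_S$ (event $\mathcal C_1$);
- *shared* if $1\in I$ and it is not contested.

For a short signal $|J_0|=S-1$. We say that the index $k\notin J_0$ with the largest $|\langle\psi_k,y\rangle|$ *fills the free slot*. Let $q_k=K^2\,\mathbb P(k\text{ fills the free slot})$, so that $\sum_kq_k\lesssim1$.

**The quantities in (1).** With $\operatorname{sign}0=0$, define
$$p_\pm=\tfrac12\pm\tfrac12\,\mathbb E\big[\sigma\operatorname{sign}\langle u,y\rangle\,\big|\,\mathcal C_0\big],\qquad F=\tfrac12\,\mathbb E\big[\langle u,r\rangle\operatorname{sign}\langle u,y\rangle\,\big|\,\mathcal C_0\big],$$
$$\beta=\tfrac K2\,\mathbb E\big[1_{\mathcal C_1}\,\xi\operatorname{sign}\langle u,y\rangle\big],\qquad\beta_\pm=\pm K\,\mathbb E\big[1_{\{\pm\text{ fills the free slot}\}}\,\xi\operatorname{sign}\langle\psi_\pm,y\rangle\big].$$
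The event $\mathcal C_1$ consists of $2|H|$ cases, each of probability $(1+O(1/K))K^{-2}$. Therefore
$$|\beta|\le\tfrac K2\,\mathbb E[1_{\mathcal C_1}|\xi|]=(\Lambda+O(\eta))/K,\qquad|\beta_\pm|\lesssim q_\pm/K.\tag{4}$$
For distinct twins we have, on $\mathcal C_0$,
$$\sigma\langle u,y\rangle=-c_Sb+T+\rho G,\qquad T=\sigma\sum_{k\ge4}x_k\langle u,\phi_k\rangle,\qquad\mathbb ET^2\lesssim\frac1K\sum_{k\ge4}\langle u,\phi_k\rangle^2.\tag{5}$$
Here $T$ is symmetric and independent of $G$. It follows that $(\frac12-p_+)\bar a\ge0$ and, for $\rho>0$,
$$F=\rho\,\mathbb E\,g\Big(\frac{c_Sb-T}\rho\Big)\le g_0\rho,\qquad\big|p_+-\tfrac12\big|\le\frac{g_0c_S|b|}\rho.\tag{6}$$
For equal twins, $F=\beta=0$ and $p_\pm=\frac12$.

**Proposition A.1 (formula (1), exact).** *There is a constant $\eta_0>0$ such that, for $\eta,\zeta\le\eta_0$, a $\zeta$-accurate iteration satisfies*
$$\max_k\varepsilon_k'\lesssim\eta\varepsilon+1/K+\zeta,\qquad\bar\varepsilon'\lesssim\eta(\bar\varepsilon+1/K)+\zeta.\tag{7}$$
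*With $D_\pm=A+c_Sp_\pm$ and $E=\bar\varepsilon+\eta(\varepsilon+1/K)+\zeta$, it also satisfies*
$$v_\pm'=\tilde a_\pm v\pm\frac{\beta+\beta_\pm}{D_\pm}\,w+O(E),\qquad\tilde a_\pm=\frac{Aa_\pm\pm F}{D_\pm}+O\big(\eta(F+p_\pm|a_\pm|)\big).\tag{8}$$
*Moreover, $K\|\bar\psi_3\|=\sqrt2\|c\|_1+O(\eta+\zeta)$, and $K\|\bar\psi_k\|\le\|c\|_1+O(\eta+\zeta)$ for $k\ne3$.*

The proof is in Appendix B.2. The error in $\tilde a_\pm$ may exceed $1/K$, but it is parallel to $v$, so it does not disturb the direction.

We will often take sums and differences in (8). Let $D=A+c_S/2$ and $\gamma=c_S(\frac12-p_+)/D$, so that $D_\pm=D(1\mp\gamma)$ and $\gamma\bar a\geq0$. For any $X$ and $Y$, the half sum and the half difference of $(Y\pm X)/D_\pm$ are
$$\frac{Y+\gamma X}{D(1-\gamma^2)}\qquad\text{and}\qquad\frac{X+\gamma Y}{D(1-\gamma^2)}.\tag{9}$$
Finally, since $4g_0^2=2/\pi$, for $\tau>0$ we have
$$\tau\gtrless\tau_*\iff4g_0(g_0+\Lambda/\tau)\lessgtr1.\tag{10}$$

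### A.2 Proof of Theorem 3.1

By (10) there are constants $B,\kappa_0>0$ with
$$g_0+\Lambda/(K\rho)\le B-\kappa_0,\qquad4g_0B<1 .$$
Let $h_0=2B\rho/c_S$. We show that, for suitable constants $C_1,\kappa_1,\kappa_2$, the set
$$\mathcal T=\Big\{\Psi:\ \max_k\varepsilon_k\le C_1\rho,\quad\bar\varepsilon\le\kappa_2\rho,\quad\tfrac12\|v_++v_-\|\le\kappa_1\rho,\quad h\le h_0\Big\}$$
is invariant. This suffices, because $\mathcal T$ contains a ball $\Delta\le\kappa\rho$ and is contained in a ball $\Delta\le C\rho$.

On $\mathcal T$ we have $|\bar a|,\|z\|\le\kappa_1\rho$ and $\eta=o(1)$. As $1/K\lesssim\rho$, (7) preserves the first two conditions if $C_1$ is large. Further, $\beta_\pm=o(\rho)$. This follows from (4) if $K\rho\to\infty$, and from (4) and Lemma B.3 for an orthonormal basis. So (8) reads
$$v_\pm'=\frac{Y\pm X}{D_\pm}+O(\kappa_2\rho)+o(\rho),\qquad Y=A\bar av,\qquad X=(Ah+F)v+\beta w .$$
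By (3), (4) and (6),
$$\|X\|\le Dh_0-\kappa_0\rho+o(\rho),\qquad|\gamma|\le(1+o(1))\frac{g_0c_S^2|\bar a|}{D\rho}\lesssim\kappa_1 .$$
Inserting these bounds into (9) gives
$$\tfrac12\|v_+'+v_-'\|\le(1+O(\kappa_1^2))\,\frac{A+2g_0Bc_S}{A+c_S/2}\,\kappa_1\rho+O(\kappa_2\rho)+o(\rho),$$
$$h'\le h_0-\kappa_0\rho/D+O(\kappa_1^2\rho)+O(\kappa_2\rho)+o(\rho).$$
The fraction is a constant smaller than $1$. Choosing first $\kappa_1$ and then $\kappa_2$ small preserves the last two conditions. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Here $\rho\asymp K^{-1/2}$. The run stays in $\mathcal T$, where $\eta\lesssim\delta=o(1)$.

**Step 1 – The errors settle.** For distinct twins, $|b|\lesssim\rho$ and $\mathbb ET^2\lesssim\rho^2$, so (6) gives $F\gtrsim\rho$. By (9) and $\gamma\bar a\ge0$,
$$\lambda:=\tilde a_+-\tilde a_-=\frac{2(Ah+F+\gamma A\bar a)}{D(1-\gamma^2)}+o(\rho)\asymp\rho .$$
By (8), $v_\pm'=\tilde a_\pm v+O(1/K+E)$, and this error is $O(\kappa_2\rho)+o(\rho)$. For small $\kappa_2$ we get $h'\asymp\rho$, which proves a) by induction.

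Since $|\tilde a_\pm|\lesssim\lambda$, the origin is an affine combination of $\tilde a_+v$ and $\tilde a_-v$ with bounded weights. The same combination of $v_+'$ and $v_-'$ shows that $\|z'\|\lesssim1/K+E$. Together with (7),
$$\varepsilon'\lesssim1/K+\bar\varepsilon+\delta\varepsilon,\qquad\bar\varepsilon'\lesssim\delta\bar\varepsilon+\delta/K .$$
So after $O(\log K)$ iterations, and from then on,
$$\varepsilon\lesssim1/K,\qquad E\lesssim\delta/K.\tag{11}$$
For the special start, $\varepsilon=\bar\varepsilon=0$ and (11) holds from the beginning.

**Step 2 – The pull towards $w$.** We claim that, for any constant $L'$,
$$\langle v,w\rangle\ge\rho/L'\quad\text{and}\quad|\langle v,m\rangle|\le L'\rho+\tfrac14\langle v,w\rangle\qquad\Longrightarrow\qquad\beta\gtrsim1/K.\tag{12}$$
By (3), the inner products of $u$ with $w$ and $m$ differ from those of $v$ by $o(\rho)$.

Let $u_j=\langle u,\phi_j\rangle$. Given $|x_1|=c_S$, $|x_2|=c_i$ and $x_3=0$, the variable $R_i=\langle u,y\rangle-x_2u_2$ is symmetric. Its law is unchanged if the roles of $2$ and $3$ are exchanged. Averaging over the sign of $x_2$ or $x_3$, and using $u_2>u_3$, we obtain
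$$\beta=\frac{1+o(1)}{\sqrt2\,K}\sum_{i\in H}c_i\,\mathbb P\big(c_iu_3<R_i<c_iu_2\big).$$
The interval $[u_3,u_2]$ has centre $(2^{-1/2}+o(1))\langle u,m\rangle$ and half length $(2^{-1/2}+o(1))\langle u,w\rangle$. Under the hypothesis of (12), it therefore contains an interval of length $\gtrsim\rho$ lying within $O(\rho)$ of zero.

Now $R_i$ is the sum of $\rho G$ and an independent variable with second moment $O(b^2+1/K)=O(\rho^2)$. So its density is $\gtrsim1/\rho$ within distance $O(\rho)$ of zero. This proves (12).

**Step 3 – Putting it together.** Lemma B.3 applies and gives $\beta_\pm=o(1/K)$. So whenever (11) and the hypothesis of (12) hold, (8) yields
$$v_+'-v_-'=\lambda v+e,\qquad\langle e,w\rangle\asymp1/K,\qquad\|Q(w)e\|\le C_2\delta\,\langle e,w\rangle,\tag{13}$$
where $C_2$ depends on $L'$. The last inequality defines a convex cone $\mathcal K$.

Count iterations from $n_0$, and let $v_n$ be the direction $v$ after $n$ of them. By (2), we can choose $L'$ such that $v_0$ satisfies the hypothesis of (12) with $L'/2$ in place of $L'$. We show by induction that
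$$v_n=\frac{v_0+e_n}{\|v_0+e_n\|}\qquad\text{with }e_n\in\mathcal K .$$
Suppose this holds for $n$, and let $t_n=\langle e_n,w\rangle\geq0$. Since $\langle v_0,w\rangle>0$ and $C_2\delta=o(1)$,
$$(1+t_n)/2\le\|v_0+e_n\|\le1+2t_n,\qquad|\langle e_n,m\rangle|\le t_n/4 .$$
Hence $\langle v_n,w\rangle\ge\frac12\langle v_0,w\rangle\geq\rho/L'$ and $|\langle v_n,m\rangle|\le L'\rho+\frac14\langle v_n,w\rangle$. So (13) applies, and we can take
$$e_{n+1}=e_n+\|v_0+e_n\|\,e/\lambda\in\mathcal K .$$
This also shows that $t_{n+1}-t_n\gtrsim(1+t_n)/\sqrt K$. After $O(\sqrt K\log K)$ iterations $t_n\ge K$, and from then on $\|v_n-w\|\lesssim\delta$. As $\|u-v\|\lesssim\rho$ by (3), part b) follows.

For the corollary, all pairs other than the twins have coherence $o(1)$, and the last statement of Proposition A.1 identifies $\psi_3$. Finally, $\phi_2$ and $\phi_3$ equal $(m\pm w)/\sqrt2+O(\mu)$. ∎

### A.4 Proof of Theorem 3.4

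Let $\hat s$ be the largest value of $s$ so far, and let $\hat\eta=\mu+\hat s+\sqrt{\log K}/K$.

**Step 1 – The twins stay aligned.** We claim that there is a constant $s_1$ such that, as long as $\hat s\le s_1$,
$$a_-\le0<a_+,\qquad\varepsilon\lesssim1/K,\qquad\bar\varepsilon\lesssim\hat\eta/K,\qquad\angle(v,w)\lesssim\hat\eta,\qquad\|z\|\lesssim\hat\eta/K,\tag{14}$$
and
$$a_\pm'=\frac{Aa_\pm\pm(F+\Lambda/K+\beta_\pm)}{D_\pm}+O\Big(\frac{\hat\eta}K+\hat\eta\,p_\pm|a_\pm|\Big),\qquad\beta_\pm\ge-O(K^{-2}).\tag{15}$$
The four constants in (14) are chosen from left to right, and $s_1$ last. None depends on $\alpha_\pm$.

Initially (14) holds. Assume it holds for the current iterate. Then $\eta\lesssim\hat\eta$, and (7) reproduces the bounds on $\varepsilon_k$ and $\bar\varepsilon$. Also $E\lesssim\hat\eta/K$, with a constant depending only on the first two constants in (14).

For short signals and on $\mathcal C_1$, we have $|\xi|\gtrsim1$ and $\langle u,y\rangle=\xi+O(\hat\eta)+\langle u,r\rangle$. So $\operatorname{sign}\langle u,y\rangle=\operatorname{sign}\xi$, except with probability $O(K^{-10})$. By (4), $\beta=(\Lambda+O(\hat\eta))/K$. If twin $\pm$ fills the free slot, it beats the other twin, so $\operatorname{sign}\langle\psi_\pm,y\rangle=\pm\operatorname{sign}\langle u,y\rangle$. This gives the bound on $\beta_\pm$.

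Thus (8) becomes
$$v_\pm'=\tilde a_\pm v\pm d_\pm w+O(E),\qquad\tilde a_-\le0\le\tilde a_+,\qquad d_\pm=\frac{\beta+\beta_\pm}{D_\pm}\asymp\frac1K .$$
So $v_+'-v_-'$ is a non-negative multiple of $v$ plus a vector at angle $O(KE)$ from $w$. Circular cones are convex and $\hat\eta$ is non-decreasing, so the angle bound persists.

Substituting $w=v+O(\hat\eta)$ gives $v_\pm'=(\tilde a_\pm\pm d_\pm)v+O(\hat\eta/K)$. The two coefficients have opposite signs and moduli $\gtrsim1/K$. Hence the segment from $v_-'$ to $v_+'$ passes within $O(\hat\eta/K)$ of the origin. This gives $\|z'\|\lesssim\hat\eta/K$ and $a_\pm'=\tilde a_\pm\pm d_\pm+O(\hat\eta/K)$, which completes the induction and proves (15).

By (3) we also have $\|u-w\|\lesssim\hat\eta$.

**Step 2 – Proof of b).** Suppose that $|a_\pm|\le L/K$ so far, for a constant $L$. Then $\|\Phi^\star(u-w)\|=o(1)$. So at least $K/(2M)$ indices $k\ge4$ satisfy $|\langle u,\phi_k\rangle|\ge1/(2M\sqrt K)$.

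Given $\mathcal C_0$, the coefficient $c_1$ sits on one of these indices with probability at least $1/(2M)$. By symmetry of the signs and the noise,
$$\mathbb P\big(\pm(T+\rho G)\ge c_1/(2M\sqrt K)\big)\ge1/(8M).$$
Since $|b|\lesssim L/K$, (5) gives $p_\pm\ge1/(8M)$. Now (15) yields $|a_\pm'|\le(1-\kappa)|a_\pm|+C/K$, with $\kappa,C>0$ independent of $L$. For large $L$ the bound $|a_\pm|\le L/K$ therefore persists, and b) follows from (14).

From now on $\Phi$ is orthonormal and $\tau<\tau_*$. By (5),
$$\mathbb ET^2\lesssim\hat\eta^2/K.\tag{16}$$
As long as $\bar a>0$ we have $p_-\ge\frac12$, and (15) gives $|a_-'|\le(A/D+O(s_1))|a_-|+O(1/K)$. So for small $s_1$ there is a constant $L_1$ with $|a_-|\le L_1/K$ during this time. Fix a large constant $L\ge\max\{4L_1,\alpha_+\}$.

**Step 3 – Reaching $a_+\ge L/K$.** We show that this happens after a bounded number of iterations, with $\bar a>0$ throughout and $\hat s\le2a_+$ at the end. During boundedly many iterations we have $\hat s\lesssim1/K$, so $\mathbb ET^2=o(K^{-2})$ by (16).

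First let $\tau=0$, and assume $\bar a\gtrsim1/K$, as is true initially. Then $F=0$, and $p_+=o(1)$ by Chebyshev's inequality. For short signals, (14) gives $\langle\psi_\pm,y\rangle=a_\pm\xi+o(1/K)$. So twin $-$ never fills the free slot and $\beta_-=0$. By (15), $Ka_+$ grows by at least $\Lambda/A-o(1)$, while $K|a_-|$ grows by at most $\Lambda/(A+c_S)+o(1)$. Hence $\bar a$ increases, and the claim follows.

Now let $\tau>0$. Lemma B.3 gives $\beta_\pm=o(1/K)$. By (3), (5), (6) and (15), at each fixed iteration $Ka_\pm$ converges, as $K\to\infty$, to the corresponding iterate of the planar map
$$\alpha_\pm'=\frac{A\alpha_\pm\pm(\Lambda+\tau g(t))}{A+c_Sp_\pm},\qquad t=\frac{c_S\bar\alpha}\tau,\qquad p_+=1-p_-=\mathbb P(G>t),\tag{17}$$
where $\bar\alpha=(\alpha_++\alpha_-)/2$. This map preserves $\alpha_-\le0<\alpha_+$ and, by (9), also $\bar\alpha>0$. It suffices to show that $\alpha_+$ is unbounded along the orbit, since we can then stop when it first exceeds $2L$.

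Suppose that $\alpha_+$, and hence the whole orbit, is bounded. The map is a damped step of Lloyd's algorithm [4] for
$$W(\alpha)=\frac1{2c_S}\,\mathbb E\min_\pm(c_S\alpha_\pm-\tau G)^2-\Lambda(\alpha_+-\alpha_-).$$
Indeed, freezing the cells $\{G>t\}$ and $\{G<t\}$ gives an upper bound for $W$ that is exact at $\alpha$. The point $\alpha'$ minimises this bound plus $\frac A2\|\alpha'-\alpha\|^2$. Hence
$$W(\alpha')\le W(\alpha)-\tfrac A2\|\alpha'-\alpha\|^2 .$$
The steps tend to zero, so every limit point is a fixed point with $t\ge0$.

At a fixed point, $c_S\alpha_\pm=\pm(\Lambda+\tau g(t))/p_\pm$. Suppose $t>0$ and let $\ell=\mathbb P(|G|\le t)$. Adding the two equations gives
$$4g_0\big(\Lambda/\tau+g(t)\big)=2g_0t\,(1-\ell^2)/\ell.\tag{18}$$
Comparing a square with its inscribed disc gives $1-\ell^2\le e^{-t^2/2}$. Jensen's inequality gives $\ell\ge2g_0te^{-t^2/6}$. So the right side of (18) is at most $e^{-t^2/3}$. By (10) and convexity of the exponential, the left side exceeds
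$$1-\tfrac2\pi+\tfrac2\pi e^{-t^2/2}\ge e^{-t^2/\pi}.$$
This is impossible because $\pi>3$.

The orbit therefore converges to the symmetric fixed point $c_S\alpha_\pm=\pm2(\Lambda+\tau g_0)$. But then (9) and (10) give
$$\frac{\bar\alpha'}{\bar\alpha}\to\frac{A+2c_Sg_0(g_0+\Lambda/\tau)}{A+c_S/2}>1,$$
which contradicts $0<\bar\alpha\to0$.

**Step 4 – Escape.** Suppose $a_+\ge L/K$, $|a_-|\le L_1/K$ and $\hat s\le\min\{2a_+,s_1\}$. Then $b\ge a_+/4$. By (5), (16) and Chebyshev's inequality,
$$p_+a_+\lesssim\frac{\rho^2+\hat\eta^2/K}{a_+}\lesssim\frac{1/L+s_1}K .$$
For large $L$ and small $s_1$, (15) now gives
$$a_+'-a_+=\frac{F+\Lambda/K+\beta_+-c_Sp_+a_+}{D_+}+O(\hat\eta/K)\asymp\frac1K .$$
So the assumptions of this step persist until $\hat s$ exceeds $s_1$, and $a_+\asymp n/K$ up to that time. Together with (14), this proves a) with $s_0=s_1/2$. ∎

## Appendix B. Technical Lemmata

Throughout, $\eta\le\eta_0$ for a sufficiently small constant $\eta_0$. Note that $\|\Phi x\|\lesssim1$ and $\mathbb E\|y\|^2\lesssim1$.

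### B.1 Thresholding, projections and sampling

**Lemma B.1.** *Except with probability $O(K^{-10})$, thresholding selects*

- *$J_0$, for a plain signal;*
- *$J_0$ and the index filling the free slot, for a short signal;*
- *$J_0$ and the twin with the larger value of $\sigma\langle\psi_\pm,y\rangle$, for a contested signal;*
- *both twins and a subset of $J_0$ that depends only on $(|x_k|)_k$, for a shared signal.*

*On the same event, $\langle\psi_k,y\rangle$ has the sign of $\xi_k$ for $k\in J_0$, and $\langle\psi_\pm,y\rangle$ has sign $\sigma$ if $1\in I$.*

*Proof.* Except with the stated probability, $|\langle\psi_k,r\rangle|\le5\rho\sqrt{\log K}$ for all $k$. Then $\langle\psi_\pm,y\rangle=x_1+O(\eta)$ and $\langle\psi_k,y\rangle=\xi_k+O(\eta)$. The non-zero values among $x_1,\xi_3,\dots,\xi_K$ are bounded away from zero, because the $c_i$ are distinct. This settles the signs, the plain and short signals, and the case $\{1,2,3\}\subseteq I$, where $|J_0|=S-2$.

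In the remaining case, $S+1$ atoms compete for $S$ places. Counting the twins once, their responses are $c_1,\dots,c_S$ up to $O(\eta)$, with at most one of them divided by $\sqrt2$. Since $c_i\ne\sqrt2c_S$, the smallest is separated from the others by a constant. It belongs to the twins exactly when the signal is contested. ∎

From now on we let the supports $J$ and the signs follow these rules for all signals. By the Cauchy–Schwarz inequality, this changes $\mathbb E\bar\psi_k$ by $O(K^{-5})$, which is absorbed in the errors below.

**Lemma B.2.** *Let $Z$ be a random variable with $|Z|\le1$.*

*a) For any random set $J$ of $S$ indices,*
$$\|\mathbb E[ZQ_Jr]\|\lesssim\rho\sqrt{\log K}\;\mathbb P(Z\ne0)+K^{-5}.$$

*b) Let $U$ be a single index or the pair $\{+,-\}$. Let $J=U\cup J'$, where $J'\subseteq\{3,\dots,K\}\setminus U$ has at most $S$ elements and contains each index with probability $O(1/K)$. Then, for every fixed vector $e$ orthogonal to $\Psi_U$,*
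$$\|\mathbb E[ZP_Je]\|\lesssim(1/K+\varepsilon^2)\|e\|.$$

*Proof.* a) Test against a unit vector $e$. There are at most $K^S$ sets $J$. So $\max_J|\langle Q_Je,r\rangle|\lesssim\rho\sqrt{\log K}$, except with probability $K^{-10}$. On the exceptional event use the Cauchy–Schwarz inequality.

b) Let $\nu=1/K+\varepsilon^2$. Since $\|\Psi\|\lesssim1+\sqrt K\varepsilon$, every fixed unit vector $e$ satisfies $\mathbb E\|\Psi_{J'}^\star e\|^2\lesssim\nu$.

Let $V$ be an orthonormal basis of the span of $\Psi_U$. By Markov's inequality, $\|\Psi_{J'}^\star V\|\le\frac14$, except with probability $O(\nu)$. When this bound holds, the Gram matrix of $(V,\Psi_{J'})$ has all eigenvalues at least $\frac12$, so $\|P_Je\|^2\le2\|\Psi_{J'}^\star e\|^2$ for $e\perp V$. Thus $\mathbb E\|P_Je\|^2\lesssim\nu$ for unit vectors $e\perp V$.

The vector $\mathbb E[ZP_Je]$ is orthogonal to $V$. For a unit vector $e'\perp V$, the Cauchy–Schwarz inequality gives $|\mathbb E[Z\langle P_Je',P_Je\rangle]|\lesssim\nu$. ∎

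**Lemma B.3.** *Suppose that $\rho>0$, $\eta=o(1)$, $s\lesssim\rho$ and $\mathbb E[\langle\phi_1,\Phi x\rangle^2\mid\text{short}]\lesssim\rho^2$. Then $q_\pm=o(1)$.*

*Proof.* Condition on the signal being short, an event of probability $O(K^{-2})$. Then $\mathbb E\langle\psi_\pm,y\rangle^2\lesssim\rho^2$. So $|\langle\psi_\pm,y\rangle|\le R\rho$, except with probability $O(R^{-2})$.

Given $x$, choose $n$ indices $k\ge4$ outside $I$. For fixed $n$ and large $K$, the Gram matrix of these atoms dominates $\frac12\mathbb I$. So the vector $(\langle\psi_k,y\rangle)_k$ is distributed as an $\mathcal N(0,\frac12\rho^2\mathbb I_n)$ vector plus an independent one. All its entries lie in $[-R\rho,R\rho]$ with probability at most $\mathbb P(|G|\le\sqrt2R)^n$. Therefore
$$\limsup_{K\to\infty}q_\pm\lesssim R^{-2}+\mathbb P(|G|\le\sqrt2R)^n .$$
Let $n\to\infty$ and then $R\to\infty$. ∎

**Lemma B.4.** *For $\zeta\le1$, an iteration is $\zeta$-accurate except with probability $2K\exp(-\kappa N\zeta^2/K)$, where $\kappa>0$ is a constant.*

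*Proof.* We use Bernstein's inequality in Hilbert space [7]. If $X_n$ are independent and centred, and $\mathbb E\|X_n\|^p\le\frac12p!\,VR^{p-2}$ for all integers $p\ge2$, then
$$\mathbb P\Big(\Big\|\frac1N\sum_nX_n\Big\|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{2(V+Rt)}\Big).$$
Each summand of $\bar\psi_k$ has norm at most $1_{\{k\in J\}}\|y\|\le C\,1_{\{k\in J\}}+(\|r\|-\mathbb E\|r\|)_+$. By Lemma B.1, $\mathbb P(k\in J)\lesssim1/K$. By Gaussian concentration, $\|r\|-\mathbb E\|r\|$ is subgaussian with parameter $\rho\lesssim K^{-1/2}$. So after centring we can take $V\lesssim1/K$ and $R\lesssim1$. Set $t=\zeta/K$ and take a union bound over $k$. ∎

### B.2 Proof of Proposition A.1

Write $K\,\mathbb E\bar\psi_k=\omega_k\psi_k+f_k$, where $f_k\perp\psi_k$ collects the signed residuals $Q_Jy$. By Lemma B.1,
$$\omega_k=\|c\|_1+O(\eta)\ \ (k\ge4),\qquad\omega_3=\sqrt2\|c\|_1+O(\eta),\qquad\omega_\pm=D_\pm+O(\eta).$$
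The estimates below show that $\|f_k\|\lesssim\eta$, which then gives the last statement of the proposition.

For plain and shared signals, $J$ does not depend on the signs or the noise, so we can average over both. For short and contested signals, $J$ contains $J_0$ and at most one twin, so $\Psi_J$ is well conditioned. As $\langle\psi_j,w\rangle=O(\eta)$ for all $j$, these signals satisfy
$$Q_Jy=\xi w+O(\eta)+Q_Jr.\tag{19}$$

**Step 1 – The atoms $k\ge3$.** After averaging, a plain signal with $k\in J_0$ contributes $|\xi_k|Q_J\theta_k$. For $k=3$ this uses that $\phi_2$ and $\phi_3$ occur with equal probability and lead to the same $J$. We apply Lemma B.2 b) conditionally on these signals, with $e=Q(\psi_k)\theta_k$. Their total contribution to $f_k$ is then
$$\omega_kQ(\psi_k)\theta_k+O(\eta\varepsilon_k).$$

For $k\ge4$, the other signals contribute to $f_k$ as follows. Where the noise does not average out, it is bounded by Lemma B.2 a).

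- Shared signals with $k\in J$ have probability $O(K^{-2})$ and average to $|x_k|Q_J\phi_k$. They contribute $O(\varepsilon_k/K)$.
- Contested signals with $k\in I$ have probability $O(K^{-2})$. The term $\operatorname{sign}(x_k)\,\xi w$ coming from (19) has mean zero, so they contribute $O(\eta/K)$.
- Short signals with $k\in I$ have probability $O(K^{-3})$ and contribute $O(K^{-2})$.
- Short signals for which $k$ fills the free slot contribute $O(q_k/K)$.

For $k=3$, the signals that select $k$ and are not plain have total probability $O(K^{-2})$. They contribute $O(1/K)$, which we record by setting $q_3=1$.

Since $\psi_k+Q(\psi_k)\theta_k=\theta_k+O(\varepsilon_k^2)$, we obtain
$$\varepsilon_k'\lesssim\eta\varepsilon_k+(\eta+q_k)/K+\zeta .$$
Taking the maximum and the mean over $k$, and using $\sum_kq_k\lesssim1$, gives (7).

**Step 2 – The residuals of the twins.** There are four contributions to $f_\pm$.

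*Shared signals.* The span of the twins contains $\phi_1+z$. So after averaging, a shared signal contributes $|x_1|Q_J\phi_1=-|x_1|Q_Jz$. We have $K\,\mathbb E[1_{\rm shared}|x_1|]=A+O(1/K)$ and $Q(\psi_+,\psi_-)z=z+O(\varepsilon^2)$. By Lemma B.2 b), the contribution is
$$-Az+O(\eta\varepsilon).$$

*The event $\mathcal C_0$.* It has probability $(1+O(1/K))/K$. Let $\chi_\pm$ indicate that twin $\pm$ is selected, and put $J=J_0\cup\{\pm\}$. Since $Q_J$ annihilates $\phi_1+z+a_\pm v$,
$$\sigma Q_Jy=-c_SQ_J(a_\pm v+z)+\sigma\sum_{k\in J_0}x_kQ_J(\phi_k-\psi_k)+\sigma Q_Jr .$$
The sum has expected norm $O(\bar\varepsilon)$. Given $x$, the indicator $\chi_\pm$ depends on the noise only through $\langle u,r\rangle$. Hence
$$\mathbb E[\chi_\pm\sigma Q_Jr\mid x]=\mathbb E[\chi_\pm\sigma\langle u,r\rangle\mid x]\;Q_Ju .$$
The scalar factor is bounded by $\rho$ and has mean $\pm F$ on $\mathcal C_0$, while $\chi_\pm$ has mean $p_\pm$.

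By Lemma B.2 b), we may replace $Q_J$ by $Q(\psi_\pm)$ in front of $v$, $z$ and $u$. The cost is $O((s+\rho)(1/K+\varepsilon^2))=O(E)$. Using (3) and $Q(\psi_\pm)z=z+O(\varepsilon^2)$, the contribution is
$$\big[\pm(1+O(\eta))F-c_Sp_\pm a_\pm\big]Q(\psi_\pm)v-c_Sp_\pm z+O(E).$$

*The event $\mathcal C_1$.* By (19) and Lemma B.2 a), the contribution is $K\,\mathbb E[1_{\mathcal C_1}\chi_\pm\sigma\xi]\,w+O(\eta/K)$. Since $\mathbb E[1_{\mathcal C_1}\sigma\xi]=0$, this equals
$$\pm\beta w+O(\eta/K).$$

*The free slot.* In the same way, it contributes $\pm\beta_\pm w+O(\eta/K)$.

**Step 3 – Putting it together.** Add the four contributions and the sampling error. Then rescale so that $\omega_\pm\psi_\pm$ becomes $\hat\phi+a_\pm v$, which multiplies everything by $(1+O(\eta))/D_\pm$. We find that $\bar\psi_\pm$ is a positive multiple of
$$\hat\phi+a_\pm v+\lambda_\pm Q(\psi_\pm)v-z\pm\frac{\beta+\beta_\pm}{D_\pm}w+O(E),$$
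where
$$\lambda_\pm=\frac{\pm F-c_Sp_\pm a_\pm}{D_\pm}+O\big(\eta(F+p_\pm|a_\pm|)\big).$$
We have $Q(\psi_\pm)v=v-a_\pm(\hat\phi+a_\pm v)/\|\hat\phi+a_\pm v\|^2$. So the first three terms equal $t_\pm(\hat\phi+\tilde a_\pm v)$, with $t_\pm=1+O(\eta^2)$ and $\tilde a_\pm=a_\pm+\lambda_\pm/t_\pm$. This $\tilde a_\pm$ has the form stated in (8).

Dividing by $t_\pm$ and using $\hat\phi-z=\phi_1$ leaves
$$\phi_1+\tilde a_\pm v\pm\frac{\beta+\beta_\pm}{D_\pm}w+O(E).$$
By (4) and $\langle w,\phi_1\rangle=O(\mu)$, the inner product of this vector with $\phi_1$ is $1+O(E)$. This proves (8). ∎
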